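# ON THE CONCAVITY OF THE NORMAL DISTRIBUTION FUNCTION IN EACH VARIABLE: THE EXACT THRESHOLD IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A joint probabilistic constraint with normally distributed right hand sides takes, after standardization, the form

$$\Phi(g_1(x),\dots,g_m(x);R)\ge p. \tag{1.1}$$

Here $\Phi(z;R)$ is the normal distribution function with standard marginals and correlation matrix $R$. We write $\Phi$ and $\phi$ for the univariate distribution function and density.

Let $\alpha_m$ be the smallest $\alpha>0$ such that, for every correlation matrix $R$ of order $m$, the function $\Phi(z;R)$ is concave in each variable separately on the set $z_1,\dots,z_m\ge\alpha$. Beyond this threshold, additional safety margin in any one constraint has diminishing returns, whatever the correlations are. Prékopa [9, Theorems 2 and 3] found the exact value

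$$\alpha_2=\sqrt{\frac{\phi(1)}{2\Phi(1)+\phi(1)}}\approx0.3546. \tag{1.2}$$

From it he deduced that the bivariate level sets are convex for $p\ge\Phi(\alpha_2)$. His later theory of logconcave measures [10] gives this convexity for all $p$ and $m$, but it does not determine $\alpha_m$.

The earlier upper bounds known to us for $m\ge3$ come from joint concavity. Prékopa [11] obtained $\alpha_m\le\sqrt{m-1}$. By Ehrhard's inequality [3], $\Phi(z;R)$ is concave where it is at least $1/2$. Let $\Delta_n$ be the correlation matrix of the regular simplex, which has order $n$ and off-diagonal entries $-1/(n-1)$, and put

$$S_n(t)=\Phi(t,\dots,t;\Delta_n).$$

Mulgund [7] proved that $\Phi(t,\dots,t;R)\ge S_m(t)$, and Jin, Li, Tan and Wang [4] proved a stronger spherical statement. Hence $\alpha_m$ is at most the median of $S_m$, whose square is $2\log m-\log\log m+O(1)$. The example $R=I$ shows that joint concavity cannot improve the first two terms.

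The purpose of this paper is to carry the exact result (1.2) to higher dimensions. For $m\ge3$ define $\sigma_m>0$ by

$$\sigma_m^2=\sup_{t>0}\frac{t^2S_{m-1}'(t)}{2tS_{m-1}(t)+S_{m-1}'(t)}. \tag{1.3}$$

With $\Phi$ in place of $S_{m-1}$ this formula gives (1.2). **We prove that $\alpha_m=\sigma_m$ for $m=3$ and for all sufficiently large $m$** (Theorems 2 and 4). For every $m\ge3$ we enclose $\alpha_m$ between $\sigma_m$ and an explicit upper bound (Theorem 1). We also obtain (Theorem 3)

$$\alpha_m^2=2\log m-3\log\log m-\log(16\pi)-2+o(1). \tag{1.4}$$

We do not compute the dimension from which Theorem 4 applies, and equality in the intermediate dimensions remains open.

The theorems in [4] and [7] compare values of distribution functions. Our problem requires a comparison of logarithmic derivatives, at points whose coordinates need not be equal. We first prove an almost sharp inequality, then describe the cases of near equality, and finally treat these by a local argument. This plan is the stability method of Simonovits [13].

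The following known facts will be used.

- F.1. Marginals of logconcave functions are logconcave; in particular $\Phi(z;R)$ is logconcave in $z$ [10]. A standard normal vector conditioned on a convex set has covariance matrix at most $I$ [1].
- F.2. For nonsingular $R$ and $j\ne k$ we have $\partial\Phi/\partial r_{jk}=\partial^2\Phi/\partial z_j\partial z_k$ [8].
- F.3. If all $z_j\ge0$, then $\Phi(z;R)\ge\prod_j(2\Phi(z_j)-1)$ [12].
- F.4. A logconcave density in dimension 1 or 2 with covariance matrix between $I/2$ and $2I$ is bounded above by an absolute constant. It is bounded below by a positive absolute constant on a ball of fixed radius about its mean [5, Theorem 5.14].

Vectors are columns, a prime on a vector denotes the transpose, and $\mathbf 1=(1,\dots,1)'$.

## 2 Preliminary Lemmas

Put $h(s)=\phi(s)/\Phi(s)$ and $H(s)=s+h(s)$. If $Z$ is standard normal, then $H(s)$ and $H'(s)=1-h(s)H(s)$ are the mean and the variance of $s-Z$ given $Z\le s$. The function $h$ decreases from $\infty$ to $0$, and $H$ increases from $0$ to $\infty$. For $a>0$ define

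$$\omega(a)=H(h^{-1}(a)),\qquad \kappa(a)=a\,\omega(a).$$

**LEMMA 1** *The function $\kappa$ is strictly concave, and $\kappa''(a)\sim-1/(a\omega(a))$ as $a\to0$. As $t\to\infty$,*

$$\omega^{-1}(t)=\phi(t)\,[1+O(t\phi(t))]. \tag{2.1}$$

PROOF. Write $v=H'$. From $h'=-hH$ we obtain

$$\kappa'(h)=H-\frac1H+h,\qquad \kappa''(h)=-\frac{v(2+H^{-2})-1}{hH},\qquad v'=(1-v)\Big(H-\frac vH\Big).$$

The asymptotic form of $\kappa''$ follows. For concavity we need $q=v-H^2/(1+2H^2)>0$. At any point where $q\le0$,

$$q'\ge\frac{2H^3(1+H^2)}{(1+2H^2)^2}-\frac{2H^3}{(1+2H^2)^3}>0.$$

So $q(s_0)\le0$ would make $q$ negative and increasing on $(-\infty,s_0)$. This is impossible, because $q\ge-H^2\to0$ as $s\to-\infty$.

Finally, $a=\omega^{-1}(t)$ satisfies $a=h(t-a)$. For large $t$ this gives first $a\le2\phi(t-1)$, then $a=\phi(t)[1+O(at)]$, and hence (2.1). □

Let $C=(r_{jk})$ be a nonsingular correlation matrix of order $n$. It is the Gram matrix of unit vectors $u_1,\dots,u_n\in\mathbb R^n$. Let $X$ be standard normal in $\mathbb R^n$ and put

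$$\xi_j=u_j'X,\qquad G(w)=\Phi(w;C),\qquad a_j=G_j/G>0.$$

Subscripts on $G$ denote partial derivatives in $w$. Let $\mu$ be the law of $X$ given $\xi\le w$, and let $E_k$ denote expectation given $\xi_k=w_k$ and $\xi\le w$. The divergence theorem gives

$$E_\mu X=-\sum_ka_ku_k,\qquad E_\mu\xi_j^2=1-\sum_kr_{jk}a_kE_k\xi_j. \tag{2.2}$$

The next lemma compares $\xi_j$ with a shifted and truncated normal variable. Such variables, the functions $h,H$ and the form $a'Ca$ also appear in Mulgund's paper [6], where they are combined with a Gaussian product inequality.

**LEMMA 2** *Let $s_j=h^{-1}(a_j)$. Let $F_j$ be the distribution function of $\xi_j$ under $\mu$, and $F_j^*$ that of $Z+w_j-s_j$ given $Z\le s_j$. Then $F_j\le F_j^*$ and*

$$d_j:=\omega(a_j)-w_j-(Ca)_j=\int(F_j^*-F_j)\,dx\ge0. \tag{2.3}$$

*Consequently, with $A=\sum a_j$,*

$$\sum_ja_jw_j+a'Ca\le A\,\omega(A/n). \tag{2.4}$$

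PROOF. Both densities are supported on $(-\infty,w_j]$ and equal $a_j$ at $w_j$. The ratio $F_j'/F_j^{*\prime}$ is logconcave by F.1, so the set where it is at least 1 is an interval ending at $w_j$. Since both densities have mass 1, it follows that $F_j\le F_j^*$. The two means are $-(Ca)_j$ and $w_j-H(s_j)$, which gives (2.3). For (2.4), multiply by $a_j$, sum, and use the concavity of $\kappa$. □

**REMARK 1** Suppose that $C-\mathbf 1\mathbf 1'/n$ is positive semidefinite and $w=t\mathbf 1$. Then (2.4) gives $t+A/n\le\omega(A/n)$, that is, $A\le nh(t)$. Thus $\Phi(t\mathbf 1;C)/\Phi(t)^n$ is nonincreasing in $t$; singular matrices follow by approximation. This strengthens the inequality $\Phi(t\mathbf 1;C)\ge\Phi(t)^n$, by which the weak simplex conjecture was settled in [6].

For $t>0$ put $A_n(t)=S_n'(t)/S_n(t)$. We have $S_2=2\Phi-1$ on $t>0$, and the classical recurrence (see [7, Lemma 2.3])

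$$S_n'(t)=n\phi(t)S_{n-1}(\rho_nt),\qquad\rho_n=\sqrt{n/(n-2)},\quad n\ge3.$$

**LEMMA 3** *Let $t>0$ and $n\ge2$. If $w=t\mathbf 1$ and $C\to\Delta_n$, then $\sum a_j\to A_n(t)$. Moreover,*

$$nh(t)\le A_n(t)\le n\,\omega^{-1}(t), \tag{2.5}$$

$$A_n(t)\ge nh\big(t-h(\rho_nt)\big)\qquad(n\ge3). \tag{2.6}$$

PROOF. The concave functions $\log\Phi(t\mathbf 1;C)$ converge pointwise to the differentiable function $\log S_n$, so their derivatives converge. The upper bound now follows from (2.4).

For $n=2$ the lower bound is clear. For $n\ge3$, conditioning on one coordinate gives

$$S_n(t)=\int_{-\infty}^t\phi(x)g(x)\,dx,\qquad g(x)=S_{n-1}\Big(\frac{(n-1)t+x}{\sqrt{n(n-2)}}\Big),$$

while $S_n'(t)=n\phi(t)g(t)$. Since $g$ is nondecreasing, $A_n\ge nh$. Using this for $n-1$, we get $(\log g)'(t)\ge\theta:=h(\rho_nt)$. By logconcavity, $g(x)\le g(t)e^{\theta(x-t)}$ for $x\le t$. Integration gives $S_n(t)\le g(t)\phi(t)/h(t-\theta)$, which is (2.6). □

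## 3 Concavity Theorems for the Normal Distribution Function

From now on $n=m-1$. For a given $\alpha>0$ put

$$\psi(t)=t-\frac{\alpha^2}t\quad(t>0),\qquad\Lambda(C,w)=\sum_{j=1}^n\psi(w_j)a_j.$$

The following reduction extends the substitution used in the proof of [9, Theorem 3].

**LEMMA 4** *We have $\alpha\ge\alpha_m$ if and only if $\Lambda(C,w)\le2\alpha^2$ for all nonsingular correlation matrices $C$ of order $n$ and all $w\in(0,\infty)^n$.*

PROOF. Concavity is preserved by pointwise limits, so it is enough to consider nonsingular $R$. By symmetry it is enough to consider the variable $z_m$. Put $c_j=-R_{jm}/\sqrt{1-R_{jm}^2}$, and let $C$ be the conditional correlation matrix of the first $n$ variables given the last. Then

$$\frac{\partial\Phi(z;R)}{\partial z_m}=\phi(z_m)G(w),\qquad w_j=z_j\sqrt{1+c_j^2}+c_jz_m.$$

This function is logconcave in $z_m$. It is therefore nonincreasing on $[\alpha,\infty)$ exactly when $\sum c_ja_j\le\alpha$ at $z_m=\alpha$.

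At that point, $z_j\ge\alpha$ means that $w_j\ge\alpha\big(c_j+\sqrt{1+c_j^2}\big)$. Equivalently, $w_j>0$ and $2\alpha c_j\le\psi(w_j)$, with equality when $z_j=\alpha$. This proves sufficiency. The matrix $C$ and the real numbers $c_j$ can be prescribed freely, so every pair $(C,w)$ arises with $z=\alpha\mathbf 1$. This proves necessity. □

**THEOREM 1** *For every $m\ge3$ we have $\sigma_m\le\alpha_m\le\tau_m$, where*

$$\tau_m^2=\sup_{s\in\mathbb R}\frac{(m-1)h(s)H(s)^2}{2H(s)+(m-1)h(s)}.$$

PROOF. Put

$$\Lambda_-=\sup_{t>0}\psi(t)A_n(t),\qquad\Lambda_+=\sup_{t>0}n\,\psi(t)\,\omega^{-1}(t).$$

By Lemma 3, $\sup\Lambda\ge\Lambda_-$. Since $\psi$ is concave and increasing, (2.4) gives

$$\Lambda(C,w)\le A\,\psi\Big(\sum a_jw_j/A\Big)\le A\,\psi(\omega(A/n))\le\Lambda_+.$$

Solving for $\alpha^2$ shows that $\Lambda_-\le2\alpha^2$ is equivalent to $\alpha\ge\sigma_m$, and that $\Lambda_+\le2\alpha^2$ is equivalent to $\alpha\ge\tau_m$. Now apply Lemma 4. □

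**THEOREM 2** *The exact threshold for three variables is*

$$\alpha_3=\sigma_3=\sqrt{\frac{\phi(1)}{2\Phi(1)-1+\phi(1)}}\approx0.5116.$$

PROOF. Let $\alpha$ be the displayed square root. Taking $t=1$ in (1.3) gives $\sigma_3\ge\alpha$. The function $\psi(t)\phi(t)-\alpha^2(2\Phi(t)-1)$ vanishes at $t=1$ and has derivative $\phi(t)(1-t^2)(1+\alpha^2/t^2)$, so it is nonpositive. Since $0\le G_j\le\phi(w_j)$,

$$\psi(w_1)G_1+\psi(w_2)G_2\le2\alpha^2[\Phi(w_1)+\Phi(w_2)-1]\le2\alpha^2G.$$

Thus $\alpha_3\le\alpha$ by Lemma 4. □

Put $L=\sqrt{2\log n}$. We write $O^*(x)$ for a quantity bounded in absolute value by $x$ times a fixed power of $L$, for large $n$. All asymptotic estimates below are uniform in $C$, $w$ and the indices.

**THEOREM 3** *The expansion (1.4) holds, and $\tau_m-\sigma_m=O^*(m^{-2})$.*

PROOF. Choose $\alpha$ so that $n\phi(\alpha)=\lambda\alpha^3$, where $1\le\lambda\le10$. Then $\alpha\sim L$. By (2.1) and (2.5), both $A_n(t)$ and $n\omega^{-1}(t)$ equal $n\phi(t)[1+O^*(1/n)]$ for $t\ge\alpha$. With $t=\alpha+x/\alpha$ we have, uniformly for $x\ge0$,

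$$\frac{n\psi(t)\phi(t)}{2\alpha^2}=\lambda xe^{-x}+o(1).$$

Hence $\Lambda_\pm/(2\alpha^2)=\lambda/e+o(1)$. It follows that $n\phi(\alpha)/\alpha^3\to e$ when $\alpha$ is any of $\sigma_m,\alpha_m,\tau_m$. Taking logarithms gives (1.4).

Now let $\alpha=\sigma_m$. Let $t_*$ be a point where the supremum $\Lambda_+$ is attained, and put $a_*=\omega^{-1}(t_*)$. The corresponding $x$ tends to 1, so

$$t_*\sim L,\qquad\psi(t_*)\sim\frac2L,\qquad n\phi(t_*)\sim L^3,\qquad a_*=\phi(t_*)[1+O^*(1/n)]. \tag{3.1}$$

In particular $h(\rho_nt_*)=a_*+O^*(n^{-2})$. Since $a_*=h(t_*-a_*)$ and $(\log h)'=-H$, inequality (2.6) gives $A_n(t_*)\ge na_*[1-O^*(n^{-2})]$. Therefore

$$\Lambda_+-\Lambda_-=O^*(n^{-2}). \tag{3.2}$$

As $\Lambda_+$ is nonincreasing in $\alpha$, we get $\tau_m^2\le\sigma_m^2+O^*(n^{-2})$. □

Our main theorem says that the lower bound is exact in high dimensions. Its proof occupies Sections 4 and 5.

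**THEOREM 4** *There is an absolute constant $m_0$ such that $\alpha_m=\sigma_m$ for every $m\ge m_0$.*

**REMARK 2** Let $t$ attain the supremum in (1.3), and put $\rho=(t^2-\sigma_m^2)/(t^2+\sigma_m^2)$. In the notation of Lemma 4, the pair $(\Delta_{m-1},t\mathbf 1)$ corresponds to the singular matrix

$$R_{jm}=-\rho,\qquad R_{jk}=\rho^2-\frac{1-\rho^2}{m-2}\qquad(j,k<m,\ j\ne k).$$

This is the worst case in Theorems 2 and 4.

**REMARK 3** For $m=101$, numerical evaluation of Theorem 1 and (2.6) gives $1.55<\alpha_{101}<1.57$. The bound of [11] is 10, and the bound from [3] and [7] is about 2.5.

## 4 Auxiliary Lemmas on Nearly Extremal Matrices

In Sections 4 and 5 we take $\alpha=\sigma_m$ and $n$ sufficiently large, and we keep $t_*,a_*$ from (3.1). The letter $c$ denotes a positive absolute constant, which may decrease from line to line.

The first lemma is a pointwise estimate in dimensions 1 and 2. For related stability results in transport distance, see [2]. In this lemma $\phi$ also denotes the standard normal density in the plane.

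**LEMMA 5** *There are absolute constants $\varepsilon_0,K>0$ with the following property. Let $p$ be an upper semicontinuous probability density on $\mathbb R^k$, $k\le2$, such that $p/\phi$ is logconcave. Suppose that its mean $b$ satisfies $|b|\le\varepsilon\le\varepsilon_0$, and that its covariance matrix $V$ is at least $(1-\varepsilon)I$. Then*

$$p(x)\le\phi(x)\,e^{K\varepsilon(1+|x|)}\quad\text{for all }x.$$

PROOF. Let $x_0$ be the maximum point of $p$. Then $p(x_0+y)=B\phi(y)e^{-q(y)}$, where $q\ge0$ is convex, $q(0)=0$ and $B\ge1$. Put $f=1-e^{-q}$, and let $Y$ be standard normal in $\mathbb R^k$. We have

$$B\,E[(|Y|^2-k)f(Y)]=k-\operatorname{tr}V-|b-x_0|^2. \tag{4.1}$$

On each ray from the origin $f$ is nondecreasing; let $\nu$ be its Stieltjes measure there. For $t\ge0$,

$$E[(|Y|^2-k)\,1_{|Y|>t}]=\gamma_kt^ke^{-t^2/2}, \tag{4.2}$$

with a constant $\gamma_k>0$. Thus (4.1) lies between 0 and $2\varepsilon$. In particular $|b-x_0|^2\le2\varepsilon$ and $V\le2I$.

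By F.4, if $\varepsilon_0$ is small, then $q\le K_1$ on a ball $|y|\le2t_0$, where $K_1,t_0>0$ are absolute constants. On each ray, convexity gives

$$\nu([0,t_0])\le q(t_0)\le q(2t_0)-q(t_0)\le e^{K_1}\nu((t_0,2t_0]).$$

For $t\ge t_0$, the quantity $E[(1+|Y|)1_{|Y|>t}]$ is at most a constant times (4.2). Integrate with respect to $\nu$ and average over the rays. This gives

$$E[(1+|Y|)f(Y)]=O(\varepsilon).$$

Hence $B=1/(1-Ef(Y))=1+O(\varepsilon)$ and $x_0=b+B\,E[Yf(Y)]=O(\varepsilon)$. The lemma follows from $p(x)\le B\phi(x-x_0)$. □

**LEMMA 6** *If $C$ is nonsingular, $w\in(0,\infty)^n$ and $\Lambda(C,w)\ge\Lambda_-$, then for every $j$*

$$|w_j-t_*|\le n^{-1/3},\qquad r_{jk}\le\frac1L\quad(k\ne j),\qquad\sum_kr_{jk}^2\le n^{0.02}. \tag{4.3}$$

Before the proof we note some consequences of (4.3). By (3.1) and F.3, the first condition alone gives

$$0.99L\le w_j\le L,\qquad G\ge e^{-(2+o(1))L^2}\ge n^{-5}. \tag{4.4}$$

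The third condition gives, for the operator norm,

$$\|C\|\le\max_j\sum_k|r_{jk}|\le n^{0.51}. \tag{4.5}$$

PROOF OF LEMMA 6. *Step 1: the marginals.* Write the tangent to $\psi$ at $t_*$ as $\psi'(t_*)(t-y)$; here $\psi'(t_*)\ge1$. Since $a_*$ maximizes $a\psi(\omega(a))$, we have $\kappa'(a_*)=y$. Put

$$e(a)=\kappa(a_*)+y(a-a_*)-\kappa(a)\ge0.$$

Bounding $\psi$ by its tangent and using (2.3), we obtain

$$\Lambda(C,w)\le\Lambda_+-\psi'(t_*)\Big[\sum e(a_j)+a'Ca+\sum a_jd_j\Big].$$

All terms in the bracket are nonnegative, and their sum is $O^*(n^{-2})$ by (3.2). The function $e$ is convex, and by Lemma 1 its second derivative is of order $1/(a_*L)$ on $[a_*/2,2a_*]$. Hence

$$a_j=a_*[1+O^*(n^{-1/2})],\qquad d_j=O^*(1/n),\qquad|E_\mu X|=(a'Ca)^{1/2}=O^*(1/n).$$

By (2.3), $w_j=s_j+O^*(1/n)$. Consequently

$$w_j=t_*+O^*(n^{-1/2}),\qquad a_j=\phi(w_j)[1+O^*(1/n)]. \tag{4.6}$$

This proves the first condition in (4.3), so (4.4) is available.

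The second moments of $F_j$ and $F_j^*$ differ by at most

$$2\int|x|(F_j^*-F_j)\,dx\le4Ld_j+2\int_{-\infty}^{-2L}|x|F_j^*\,dx=O^*(1/n).$$

Thus $E_\mu\xi_j^2=1+O^*(1/n)$. The matrix $M=I-\operatorname{Cov}_\mu X$ is positive semidefinite by F.1, and

$$u_j'Mu_j=O^*(1/n). \tag{4.7}$$

*Step 2: nearly coincident variables do not occur.* Suppose that $j\ne k$ and $r_{jk}>1-n^{-1/2}$. Put $s=n^{-1/10}$, and let $\mathcal E$ be the event $\min(w_j-\xi_j,w_k-\xi_k)<s$. Logconcavity of $G$ gives

$$\mu(\mathcal E)\ge1-e^{-(a_j+a_k)s}=(2-o(1))a_*s.$$

On the other hand, by (4.4), we have $|\xi_j-\xi_k|\le n^{-1/5}$ outside a set of $\mu$-measure at most $2n^5\exp(-n^{1/10}/4)$. Also $|w_j-w_k|\le n^{-1/5}$. Lemma 5, applied to the density of $\xi_j$, now gives

$$\mu(\mathcal E)\le\mu(w_j-\xi_j<s+2n^{-1/5})+o(a_*s)\le(1+o(1))a_*s.$$

This is a contradiction.

*Step 3: pairs.* Let $r=r_{jk}$ satisfy $|r|\le1-n^{-1/2}$, and put $\varepsilon=1/(n(1-|r|))\le n^{-1/2}$. By (4.7), the form $M$ is $O^*(\varepsilon)$ on unit vectors of the plane spanned by $u_j,u_k$. So Lemma 5 applies to the projection of $\mu$ on this plane.

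On the line $\xi_k=w_k$ write $\xi_j=rw_k+\sqrt{1-r^2}\,\zeta$. By Lemma 5 and (4.6), the density $\pi$ of $\zeta$ under $E_k$ satisfies

$$\pi(\zeta)\le\phi(\zeta)\exp\big(O^*(\varepsilon)(1+|\zeta|)\big).$$

Since $\pi$ has mass 1, it follows that $\int|\pi-\phi|=O^*(\varepsilon)$. Splitting the integral at $|\zeta|=2L$, we also get $\int\zeta\pi=O^*(\varepsilon)$. Furthermore, $\pi$ vanishes beyond $\zeta_0=(w_j-rw_k)/\sqrt{1-r^2}$. Therefore

$$E_k\xi_j=rw_k+O^*(n^{-1/2}),\qquad1-\Phi(\zeta_0)=O^*(\varepsilon). \tag{4.8}$$

Suppose that $r>0$, and label the pair so that $w_j\le w_k$. Then $\zeta_0\le L\sqrt{(1-r)/(1+r)}$. By (4.8), $\zeta_0\ge(1-o(1))L/\sqrt2$, so $r\le1/2$ and $\varepsilon\le2/n$. Using (4.8) again, we get $\zeta_0^2\ge L^2-O(\log L)$, so $r=O(L^{-2}\log L)$. This proves the second condition in (4.3).

*Step 4: rows.* For a given $j$, at most one $k$ has $r_{jk}<-1+n^{-1/2}$, because two such indices would have mutual correlation near 1. For this $k$ we have $E_k\xi_j=O(L)$. Indeed, we are conditioning a normal variable, with mean at most $L$ in absolute value and variance at most 1, on an event of probability $G_k/\phi(w_k)\ge n^{-6}$.

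Insert this and (4.8) into the second identity of (2.2). Since $1/n\le a_kw_k=O^*(1/n)$, we obtain

$$\sum_kr_{jk}^2\le O^*(1)+O^*(n^{-1/2})\sum_k|r_{jk}|.$$

The Cauchy–Schwarz inequality yields $\sum_kr_{jk}^2=O^*(1)$. □

Call $(C,w)$ *admissible* if $C$ is nonsingular, (4.3) holds, and every principal submatrix of order at most 5 has least eigenvalue at least $n^{-30}$. The admissible pairs form a convex set which is invariant under permutations of the indices. Call a pair of distinct indices $\{j,k\}$ *bad* if $|r_{jk}|>n^{-0.1}$. By (4.3), each index belongs to at most $n^{0.22}$ bad pairs.

Let $J$ be a nonempty list of indices, possibly with repetitions, and let $T$ be the set of its entries. Put $[J]=G_J/G$. Let $\phi_J$ be the corresponding derivative of the distribution function $\Phi(w_T;C_T)$ of the subvector $\xi_T$. In particular, $\phi_T$ is the density of $\xi_T$ at $w_T$.

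**LEMMA 7** *Let $(C,w)$ be admissible, and let $J$ have length at most 5.*

(a) *We have $|[J]|\le n^{-|T|+o(1)}$ and $[J]=\phi_J+O(n^{-|T|-c})$.*

(b) *If $J$ has length at most 4, and $i\notin T$ forms no bad pair with an element of $T$, then $[iJ]=[i][J]+O(n^{-|T|-1-c})$.*

(c) *If $T$ contains no bad pair, then $[J]$ differs by $O(n^{-|T|-c})$ from the value of $\phi_J$ at $(I,t_*\mathbf 1)$.*

PROOF. For $j\in T$, differentiation of the conditional probability given $\xi_T=w_T$ yields

$$\frac{\partial G_T}{\partial w_j}=-(C_T^{-1}w_T)_j\,G_T-\sum_{l\notin T}(C_T^{-1}C_{Tl})_j\,G_{T\cup\{l\}}. \tag{4.9}$$

The density $\phi_T$ satisfies the same equation without the last sum. We shall also use

$$w_T'C_T^{-1}w_T\ge(x'w_T)^2/(x'C_Tx)\qquad(x\ne0). \tag{4.10}$$

Call $T$ *flat* if the least eigenvalue of $C_T$ is less than $L^{-1/2}$.

*Flat sets.* Take a unit eigenvector for the least eigenvalue, and replace its coordinates by their absolute values. By (4.3), the resulting $x\ge0$ has $x'C_Tx\le L^{-1/2}+10/L$. Hence (4.10) is at least $L^{5/2}/3$, and

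$$0\le G_T\le\phi_T\le n^{75}\exp(-L^{5/2}/6).$$

This is smaller than every power of $1/n$. Supersets of flat sets are flat, and the coefficients in (4.9) are bounded by a fixed power of $n$. Differentiate (4.9) and use induction on the number of repetitions in $J$. Together with (4.4), this shows that $[J]$ and $\phi_J$ are smaller than every power of $1/n$. So (a) and (b) hold for flat $T$.

*Other sets, without repetitions.* Let $T$ be not flat. By (4.10) with $x=\mathbf 1$, the density $\phi_T$ and its derivatives of bounded order, in $w$ and in the correlations, are at most $n^{-|T|+o(1)}$ in absolute value. The same holds if the least eigenvalue is only known to be at least $L^{-1/2}/2$.

Let $W$ be the span of the $u_j$, $j\in T$. For $x\in W$ let $g(x)$ be the probability that $\xi_l\le w_l$ for all $l\notin T$, given that the projection of $X$ on $W$ is $x$. We claim that

$$|\nabla\log g|\le n^{-0.09}\quad\text{on }\ \Omega=\{x\in W:u_l'x\le L/20\ \text{ for all }l\notin T\}. \tag{4.11}$$

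Let $\tilde u_l$ be the projection of $u_l$ on $W^\perp$, and let $\lambda_l=|\tilde u_l|\in(0,1]$. Put

$$\Gamma(z)=\mathbf P(\tilde u_l'X\le z_l,\ l\notin T),\qquad b_l=\partial\log\Gamma/\partial z_l.$$

Suppose that all $z_l\ge0.94L$. If $|\sum b_lu_l|\le1$, then (2.3), applied to the standardized variables, gives $\omega(\lambda_lb_l)\ge z_l/\lambda_l-1$. By (2.1),

$$b_l\le2\lambda_l^{-1}\phi(0.93L/\lambda_l)\le2\phi(0.93L)\le n^{-0.85}.$$

By (4.5) this implies $|\sum b_lu_l|\le n^{-0.09}$. Along the ray $z+s\mathbf 1$, $s\ge0$, this norm is continuous and tends to 0, and we have just shown that it omits the interval $(n^{-0.09},1]$. So it is at most $n^{-0.09}$ throughout. For $x\in\Omega$ we have $g(x)=\Gamma(z)$ with $z_l=w_l-u_l'x\ge0.94L$, and (4.11) follows.

Let $x_T=\sum_{j\in T}\theta_ju_j$, where $\theta=C_T^{-1}w_T$. Then $G_T=\phi_T\,g(x_T)$ and $\|\theta\|_1\le5L^{3/2}$. For the positive and negative parts of $\theta$,

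$$0.99L\|\theta_-\|_1\le\theta_-'w_T\le\theta_-'C_T\theta_+\le5L^{1/2}\|\theta_-\|_1.$$

Hence $\theta\ge0$, and $u_l'x_T\le5L^{1/2}$ for $l\notin T$. Thus the convex set $\Omega$ contains $x_T$, as well as the ball of radius $L/20$ about the origin. By (4.11), $g=g(0)[1+O(n^{-c})]$ at $x_T$ and on this ball.

Now $G$ is the Gaussian integral of $g$ over the set $u_j'x\le w_j$, $j\in T$. Restricting the integral to the ball gives $G\ge g(0)[1-O(n^{-c})]$. Logconcavity gives $g(x)\le g(0)\exp(n^{-0.09}|x|)$ everywhere, so $G\le g(0)[1+O(n^{-c})]$. Therefore $[T]=\phi_T[1+O(n^{-c})]$.

*Repetitions.* Differentiate (4.9) with respect to variables in $T$, and use induction on the number of repetitions. After division by $G$, each derivative in the last sum is at most $n^{-|T|-1+o(1)}$ in absolute value. By (4.5), the absolute values of their coefficients add up to at most $n^{0.51+o(1)}$. So the last sum contributes $O(n^{-|T|-c})$, and the other terms reproduce the recursion for $\phi_J$. This proves (a).

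For (b), move the correlations between $i$ and $T$ linearly to zero. For (c), move $(C_T,w_T)$ linearly to $(I,t_*\mathbf 1)$. In both cases each entry changes by at most $n^{-0.1}$, and the least eigenvalue stays above $L^{-1/2}/2$. The assertions follow from (a), the bounds on derivatives of the density, and the mean value theorem. □

## 5 Exactness of the Simplex Bound

Let $\bar r$ be the average off-diagonal entry of $C$, and let $\bar w$ be the average coordinate of $w$. Let $\bar C$ be the correlation matrix whose off-diagonal entries all equal $\bar r$. Put

$$\delta=C-\bar C,\qquad v=w-\bar w\mathbf 1,\qquad N=n^{-1}|v|^2+n^{-2}\sum_{j<k}\delta_{jk}^2.$$

**LEMMA 8** *If $(C,w)$ is admissible, then $\Lambda(C,w)\le\Lambda_--N$.*

PROOF. Let $P,Q$ denote sets of one or two indices. Write $D_P=\partial/\partial w_j$ and $x_P=v_j$ if $P=\{j\}$. Write $D_P=\partial/\partial r_{jk}$ and $x_P=\delta_{jk}$ if $P=\{j,k\}$.

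*Step 1: derivatives at an admissible point.* By F.2,

$$D_Pa_i=[iP]-[i][P],$$

$$D_PD_Qa_i=[iPQ]-[iP][Q]-[iQ][P]-[i][PQ]+2[i][P][Q].$$

Suppose that $i\notin P\cup Q$. By Lemma 7(a), the last expression is at most $n^{-|P\cup Q|-1+o(1)}$ in absolute value. Except for $O(n^{0.22})$ indices $i$, Lemma 7(b) applies, the main terms cancel, and the expression is $O(n^{-|P\cup Q|-1-c})$. The functions $\psi,\psi',\psi''$ are bounded near $t_*$. So the indices $i\notin P\cup Q$ together contribute $O(n^{-|P\cup Q|-c})$ to $D_PD_Q\Lambda$. In the same way, the indices $i\notin P$ contribute $O(n^{-|P|-c})$ to $D_P\Lambda$.

A bounded number of terms remain. Each is a bounded coefficient times a product of brackets whose indices together cover $P\cup Q$. Lemma 7 therefore gives

$$|D_PD_Q\Lambda|\le n^{-|P\cup Q|+o(1)}. \tag{5.1}$$

If $P\cup Q$ contains no bad pair, it also gives

$$D_PD_Q\Lambda=\nu_{PQ}+O(n^{-|P\cup Q|-c}). \tag{5.2}$$

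Here $\nu_{PQ}$ depends only on $n$ and on the *type* $(|P|,|Q|,|P\cap Q|)$, and it satisfies the bound in (5.1).

When $P=Q$, the remaining products of two or more brackets are absorbed in the error. For $P=\{j\}$, using (3.1) and $\psi'(w_j)\to2$, we get

$$D_P^2\Lambda=(\psi\phi)''(w_j)+O(n^{-1-c})=-(2+o(1))L^4/n. \tag{5.3}$$

For $P=\{j,k\}$ and $r=r_{jk}$ we get

$$D_P\Lambda=-U\phi_P+O(n^{-2-c}),\qquad D_P^2\Lambda=-\frac{\partial(U\phi_P)}{\partial r}+O(n^{-2-c}), \tag{5.4}$$

where

$$U=\frac{\psi(w_j)(w_j-rw_k)+\psi(w_k)(w_k-rw_j)}{1-r^2}.$$

If $-1/2\le r\le1/L$, then

$$U\sim\frac4{1+r},\qquad\frac{\partial U}{\partial r}=O(1),\qquad\frac{\partial\log\phi_P}{\partial r}\sim\frac{L^2}{(1+r)^2}.$$

If $r<-1/2$, the main terms in (5.4) are $O(n^{-3})$, by (4.10) and the estimate for flat sets. If $r\ge-3L^{-2}$, then $\phi_P\ge cL^6/n^2$. Consequently $D_P^2\Lambda\le O(n^{-2-c})$ in all cases, and

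$$D_P\Lambda\le-2n^{-2},\qquad D_P^2\Lambda\le-cL^8n^{-2}\qquad\text{if }r\ge-3L^{-2}. \tag{5.5}$$

*Step 2: averaging.* The pair $(\bar C,\bar w\mathbf 1)$ is the average of $(C,w)$ over all permutations, so the segment joining them is admissible. Put

$$f(s)=\Lambda(\bar C+s\delta,\ \bar w\mathbf 1+sv),\qquad0\le s\le1.$$

We have $\sum v_j=0$ and $\sum_{j<k}\delta_{jk}=0$, so $f'(0)=0$ by symmetry. Hence

$$f(1)-f(0)=\int_0^1(1-s)\sum_{P,Q}x_Px_Q\,D_PD_Q\Lambda\ ds. \tag{5.6}$$

Since $\bar r\ge-1/(n-1)$, all correlations are at least $-3L^{-2}$ when $s\le L^{-2}$. By Step 1, the terms with $P=Q$ contribute at most $-2N$ to (5.6).

Now fix $s$ and consider the terms with $P\ne Q$. We show that replacing $D_PD_Q\Lambda$ by $\nu_{PQ}$ changes their sum by $O(n^{-c})N$. Write $x_P=n^{|P|/2}y_P$, so that $N=\sum y_P^2$. Fix a type, and put $k=|P\setminus Q|$ and $l=|Q\setminus P|$. The matrix of errors of this type has $O(n^l)$ nonzero entries in each row and $O(n^k)$ in each column. The norm of a matrix is at most its largest absolute entry times the geometric mean of these two counts.

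In the variables $y_P$, the entries covered by (5.2) are $O(n^{-(k+l)/2-c})$. They form a matrix of norm $O(n^{-c})$.

The other entries are at most $n^{-(k+l)/2+o(1)}$ by (5.1). For each of them $P\cup Q$ contains a bad pair. This pair cannot lie in both $P$ and $Q$, because $P\ne Q$. If it does not lie in $Q$, there are only $O(n^{k-0.78})$ possible sets $P$ for a given $Q$. If it does not lie in $P$, there are only $O(n^{l-0.78})$ possible sets $Q$ for a given $P$. So these entries form two matrices of norm at most $n^{-0.39+o(1)}$. This justifies the replacement.

Put $\eta=\delta\mathbf 1$ and $D=\sum_{j<k}\delta_{jk}^2$. Since the $v_j$ and the $\delta_{jk}$ have sum zero, the sums of $x_Px_Q$ over the types with $P\ne Q$ are as follows, up to interchanging $P$ and $Q$.

| Type | Sum of $x_Px_Q$ | Bound on $\nu_{PQ}$ |
|---|---|---|
| $(1,1,0)$ | $-v'v$ | $n^{-2+o(1)}$ |
| $(1,2,1)$ | $v'\eta$ | $n^{-2+o(1)}$ |
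| $(1,2,0)$ | $-v'\eta$ | $n^{-3+o(1)}$ |
| $(2,2,1)$ | $\eta'\eta-2D$ | $n^{-3+o(1)}$ |
| $(2,2,0)$ | $D-\eta'\eta$ | $n^{-4+o(1)}$ |

We have $n^{-2}|v'\eta|\le n^{-1.1}|v|^2+n^{-2.9}|\eta|^2$. So the terms with $P\ne Q$ add up to at most $O(n^{-c})N+n^{-2.8}|\eta|^2$.

The vector $\eta$ is the projection of $C\mathbf 1$ on $\mathbf 1^\perp$. By (4.5), $|\eta|^2\le n^{0.51}\,\mathbf 1'C\mathbf 1$. Thus (5.6) gives

$$\Lambda(C,w)\le\Lambda(\bar C,\bar w\mathbf 1)-N+n^{-2.29}\,\mathbf 1'C\mathbf 1. \tag{5.7}$$

*Step 3: passing to the simplex.* Decrease the common correlation from $\bar r$ to $-1/(n-1)$, keeping the argument $\bar w\mathbf 1$. All pairs on the way, except the singular endpoint, are admissible. We have

$$\mathbf 1'C\mathbf 1=n(n-1)\Big(\bar r+\frac1{n-1}\Big).$$

The first inequality of (5.5) and Lemma 3 therefore give

$$\Lambda(\bar C,\bar w\mathbf 1)\le\psi(\bar w)A_n(\bar w)-n^{-2}\,\mathbf 1'C\mathbf 1\le\Lambda_--n^{-2}\,\mathbf 1'C\mathbf 1.$$

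Together with (5.7) this proves the lemma. □

PROOF OF THEOREM 4. For $\alpha=\sigma_m$ we have $\Lambda_-\le2\alpha^2$. By Lemma 4 and Theorem 1, it is enough to show that $\Lambda(C,w)\le\Lambda_-$ for all nonsingular $C$ and positive $w$. Suppose that $\Lambda(C,w)>\Lambda_-$. Then (4.3) holds by Lemma 6.

If all correlations are at least $-1/8$, every principal submatrix of order at most 5 has least eigenvalue at least $1/2$. The pair is then admissible, and Lemma 8 gives a contradiction.

Otherwise put $\varepsilon=n^{-30}$ and $\hat C=(1-\varepsilon)C+\varepsilon I$. The pair $(\hat C,w)$ is admissible, and $\hat C$ has an entry below $-1/9$. Its average off-diagonal entry is at least $-1/(n-1)$, so Lemma 8 gives

$$\Lambda(\hat C,w)\le\Lambda_--\frac1{100n^2}. \tag{5.8}$$

It remains to compare $C$ with $\hat C$. We have

$$G_j=\phi(w_j)\,\mathbf P\big(\xi_k-r_{jk}(\xi_j-w_j)\le w_k\ \text{ for all }k\ne j\big).$$

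The normal variable in the $k$th inequality has mean at most 1 and variance at most 1. Its density on $[w_k-1,w_k+1]$ is therefore at most 1.

Couple the two models by $\hat\xi=\sqrt{1-\varepsilon}\,\xi+\sqrt\varepsilon\,Y$, where $Y$ is an independent standard normal vector. Outside an event of probability at most $e^{-n}$, these variables and the $\xi_k$ themselves change by at most $n^{-14}$. Thus $G$ and each $G_j$ change by $O(n^{-13})$. By (4.4) and (4.6), each $a_j$ changes by $O(n^{-8})$. Hence

$$\Lambda(C,w)=\Lambda(\hat C,w)+O(n^{-7}).$$

For large $n$, (5.8) now gives $\Lambda(C,w)<\Lambda_-$, a contradiction. □
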